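# Near-optimal Time–Sample Tradeoffs for Robust Learning of Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ashtiani, Ben-David, Harvey, Liaw, Mehrabian and Plan showed that mixtures of $k$ Gaussians in $\mathbb R^d$ can be learned robustly from $\widetilde O(kd^2/\varepsilon^2)$ samples, by a search that takes time $\exp(\widetilde O(kd^2))$. We determine how much of this search can be avoided. In every fixed dimension, and at fixed small accuracy, the number of samples $n$ and the running time $T$ trade off as
$$n\,(\log T)^{d-1}\approx k^d .$$
We give an algorithm with error $2\,\mathrm{OPT}+\varepsilon$ at every point of this curve. For every $d\ge2$ and every constant approximation factor, we prove matching lower bounds. They are unconditional for statistical query algorithms, and they hold for all algorithms under a hypothesis on sparse noisy XOR. Thus polynomial time costs about $k^d$ samples where about $k$ suffice statistically, and the gap appears already in the plane.

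When $d$ is also large, statistical query learners with polynomial precision need $\exp((kd^2)^{1-\gamma})$ queries for every $\gamma>0$, which nearly matches the original search. In contrast, error $O(\sqrt{\mathrm{OPT}})+\varepsilon$ is attainable in fixed dimension in polynomial time, with a number of samples nearly linear in $k$.

## 1 Introduction

The statistical cost of learning a mixture of Gaussians is known up to logarithmic factors. Ashtiani et al. [4] proved that $\widetilde\Theta(kd^2/\varepsilon^2)$ samples are necessary and sufficient, even if the target is only close to a mixture. Their learner enumerates compressed descriptions of all $k$ components at once, which takes time $\exp(\widetilde O(kd^2))$. They asked whether polynomial time is possible, and noted that this was unknown even for axis-aligned components.

The known obstacles to efficient learning come from high dimension [8, 13, 19]. On the line there is no obstacle: one can learn robustly from $\widetilde O(k/\varepsilon^2)$ samples in nearly linear time [1, 9]. It is therefore natural to hope that, in each fixed dimension, the exponential dependence on $k$ can be removed at little cost in samples. This paper gives strong evidence that it cannot, even for $d=2$, and determines the cost.

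### 1.1 The distribution learning framework

Let $\mathcal G_{d,k}$ be the class of mixtures of at most $k$ nonsingular Gaussians in $\mathbb R^d$. Let $\mathcal A_{d,k}$ be the subclass with diagonal covariances. The target $Q$ is an arbitrary density, and $\mathrm{OPT}=\mathrm{OPT}(Q)$ is its total variation distance from the class under discussion.

**Definition.** A *$(C,\varepsilon)$-learner* receives i.i.d. samples from $Q$ and outputs a sampler for a distribution $h$ such that, with probability at least $2/3$,
$$\mathrm{TV}(h,Q)\le C\cdot\mathrm{OPT}+\varepsilon .$$

The output need not be a mixture. We count arithmetic operations on real numbers. *Time $T$* bounds both the running time of the learner and the time to draw one point from $h$.

### 1.2 Models of hardness

**Statistical queries.** A statistical query (SQ) learner sees $Q$ only through the oracle $\mathrm{VSTAT}(n)$ of [17]. Given $\varphi:\mathbb R^d\to[0,1]$ with mean $p$ under $Q$, the oracle returns a number within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p$. Answering $q$ given queries from data, by a union bound, takes $O(n\log q)$ samples.

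**Sparse noisy XOR.** An instance is specified by a $0/1$ matrix. A secret assigns a uniformly random sign to each column. The label of a row is the product of the signs in that row, flipped independently with probability $1/4$. The task is to distinguish these labels from uniformly random ones. The *dual distance* is the least size of a nonempty set of rows summing to zero modulo 2. Any fewer labels are exactly independent and uniform.

**Hypothesis 1** (after [2, 3]). For matrices with polynomially many rows and a bounded number of ones per row, distinguishing with advantage $1/4$ takes time $\exp(\Omega(\ell))$, where $\ell$ is the dual distance. This holds even with advice depending on the matrix.

**Planted constraint satisfaction.** Fix a distribution $\pi$ on $\{\pm1\}^d$. A clause is a $d$-tuple of literals on distinct variables, out of $w$ variables. A planted clause is drawn with probability proportional to the $\pi$-probability of its truth values under a secret assignment.

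**Hypothesis 2** (after [18]). If $\pi$ is $(m-1)$-wise uniform and $\gamma>0$, no polynomial-time algorithm distinguishes $w^{m/2-\gamma}$ planted clauses from uniformly random ones with constant advantage.

We read both hypotheses in the learner's model of computation.

### 1.3 Main results

Except in Theorem 1.4, the dimension is fixed and implied constants may depend on it. Our first result is a family of algorithms.

**Theorem 1.1.** For every integer $1\le t\le k$ and every $\varepsilon\in(0,1/2)$, the class $\mathcal G_{d,k}$ has a $(2,\varepsilon)$-learner that runs in time $(k/\varepsilon)^{O(t)}$ and uses
$$\frac{k^d}{t^{d-1}}\left(\frac{\log 2k}{\varepsilon}\right)^{O(1)}\quad\text{samples.}$$

Taking $t=k$ recovers the dependence on $k$ in [4]. Taking $t=1$ gives polynomial time with about $k^d$ samples. The next two theorems match the whole curve.

**Theorem 1.2.** For every $d\ge2$ and $C\ge1$ there are $\varepsilon,c>0$ such that, for all large $k$, an SQ $(C,\varepsilon)$-learner for $\mathcal G_{d,k}$ that makes $q\ge2$ queries to $\mathrm{VSTAT}(n)$ satisfies
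$$(n\log q)\,(\log q)^{d-1}\ge c\,k^d .$$

**Theorem 1.3.** For every $d\ge2$, $C\ge1$ and $\gamma>0$ there is an $\varepsilon>0$ such that the following holds for all large $k$. Suppose that $\mathcal G_{d,k}$ has a $(C,\varepsilon)$-learner with $n\ge k$ samples and time $T$, and that
$$\ell:=k^{-\gamma}\,(k^d/n)^{1/(d-1)}\ge1 .$$
Then there is a matrix with $\Theta(k)$ columns, $O(k^d)$ rows, $O(1)$ ones per row and dual distance greater than $\ell$, whose noisy XOR problem can be solved with advantage $1/4$ in time $T\cdot\mathrm{poly}(k)$, with advice.

Under Hypothesis 1, it follows that $n(\log T)^{d-1}\ge k^{d-O(\gamma)}$. In particular, a learner with $\widetilde O(k)$ samples needs time $\exp(k^{1-O(\gamma)})$, and a polynomial-time learner needs $k^{d-O(\gamma)}$ samples.

The next theorem concerns all large $k$ and $d$, however they are related. Its bounds match the running times in [4] up to $\gamma$ in the exponent.

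**Theorem 1.4.** For every $C\ge1$ and $\gamma\in(0,1)$ there are $\varepsilon>0$ and $K_0$ such that the following holds for all $k,d\ge K_0$. An SQ $(C,\varepsilon)$-learner using $\mathrm{VSTAT}(n)$ with $n\le(kd)^{1/\gamma}$ needs $\exp((kd^2)^{1-\gamma})$ queries for $\mathcal G_{d,k}$, and $\exp((kd)^{1-\gamma})$ queries for $\mathcal A_{d,k}$.

Hypothesis 1 concerns all sparse matrices. A hypothesis about random instances alone already rules out polynomial time for axis-aligned mixtures.

**Theorem 1.5.** Assume Hypothesis 2. For every $C\ge1$ and every sufficiently large fixed $d$ there is an $\varepsilon>0$ such that a polynomial-time $(C,\varepsilon)$-learner for $\mathcal A_{d,k}$ needs $k^{\Omega(\sqrt d/C)}$ samples, with an absolute implied constant. Hence no $(C,\varepsilon)$-learner for $\mathcal A_{d,k}$ runs in time $F(d,\varepsilon)\,k^{c}$ with $c$ independent of $d$, for any function $F$.

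Finally, the difficulty in fixed dimension is caused by the constant approximation factor.

**Theorem 1.6.** There is an algorithm for $\mathcal G_{d,k}$ that uses $k(\log(2k)/\varepsilon)^{O(1)}$ samples, runs in time $(k/\varepsilon)^{O(1)}$, and has error $O(\sqrt{\mathrm{OPT}})+\varepsilon$ with probability at least $2/3$.

The lower bounds are unconditional only in the SQ model. We do not optimize the dependence on $\varepsilon$, and we do not settle the question of [4] in the realizable setting.

**Our techniques.** A thin slab is well approximated by a bounded number of Gaussians. Lay out slabs in $D$ directions, and perturb the weight of each by a secret sign. At each point, the perturbation of the density is a sum of $D$ signs, of typical size $\sqrt D$. At an $L^1$ cost of only $m$, this sum can be replaced by a polynomial whose monomials all have degree at least $m$. The data then reveal only high-order parities, although the mixture is still a far better fit than the uniform distribution. Since $D$ may greatly exceed $d$, this works in the plane.

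For the upper bound, we cut space into about $(k/t)^d$ simplices, each crossed by the boundaries of about $t$ components. A boosting procedure searches one simplex at a time and never has to find the partition.

**Paper outline.** Section 2 collects standard facts, and Section 3 proves the upper bounds. Section 4 develops the hiding construction and proves Theorem 1.5. Section 5 proves Theorems 1.2 and 1.3, and Section 6 proves Theorem 1.4.

### 1.4 Related work

Efficient robust learners with nearly optimal sample complexity are known for univariate mixtures [1, 9, 23], and for histograms in fixed dimension [14]. For fixed $k$, there are robust algorithms with running time polynomial in $d$ [5, 24]. In the realizable setting with identity covariance, time polynomial in both $k$ and $d$ is possible [15]. Theorem 1.6 is close in spirit to the greedy methods of Li and Barron [22] and of Bhaskara, Suresh and Zadimoghaddam [6], and we include it mainly for contrast.

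The SQ and lattice lower bounds for mixtures [8, 13, 19] hide a direction in a space of growing dimension. To our knowledge, no gap between statistical and efficient sample complexity was known for Gaussian mixtures in a fixed dimension.

Several of our ingredients have precedents.

- Cancelling low-order moments by a small change in total variation is the idea behind the robust estimation lower bounds of Diakonikolas, Kane and Stewart [13].
- Hardness of agnostic learning was derived from random constraint satisfaction by Daniely, Linial and Shalev-Shwartz [12] and by Daniely [11]. Tradeoffs between clause density and time appear in [21, 28].
- Lemma 3.1 is a variant of the compression scheme of [4].
- Lemma 3.2 is a boosting argument of the kind used for multicalibration and outcome indistinguishability [16, 20].
- The factor 2 for improper learning goes back to Bousquet, Kane and Moran [7].
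- Lemma 5.1 uses moment-matched priors, as in property estimation [29].

Assumptions that quantify over all expanding matrices need care when the row weight grows [27]. We use Hypothesis 1 only for constant row weight, and only for the random matrices of Section 5.3.

## 2 Preliminaries

We write $P(\varphi)$ for the expectation of $\varphi$ under $P$, and $U_B$ for the uniform density on a set $B$. For a vector $\xi$ and an index set $S$, put $\xi_S=\prod_{j\in S}\xi_j$.

**Lemma 2.1.** For every $d$ and $\eta>0$ there is a $\kappa$ such that the uniform distribution on any simplex in $\mathbb R^d$ is within total variation distance $\eta$ of $\mathcal G_{d,\kappa}$. The same holds for axis-parallel boxes and $\mathcal A_{d,\kappa}$.

*Proof.* For one fixed simplex or cube, convolve with a narrow spherical Gaussian and replace the convolution by a Riemann sum. Invertible affine maps preserve total variation and Gaussianity, and diagonal ones preserve axis alignment. ∎

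We also use four standard inequalities.

- **Hölder.** $\mathbf E|X|\ge(\mathbf EX^2)^{3/2}/(\mathbf EX^4)^{1/2}$. In particular, a sum of $D$ independent uniform signs has $\mathbf E|X|\ge\sqrt{D/3}$.
- **Bernstein.** A polynomial $p$ of degree less than $m$ satisfies $|p'(0)|\le m\max_{[-1,1]}|p|$.
- **Hypercontractivity** [26, Chapter 9]. A polynomial of degree $d$ in independent uniform signs has $L^p$ norm at most $p^{d/2}$ times its $L^2$ norm, for $p\ge2$.
- **Concentration on the sphere** [30, Chapter 5]. An odd $1$-Lipschitz function of a uniform unit vector in $\mathbb R^p$ is subgaussian with variance parameter $O(1/p)$.

## 3 Upper bounds: learning mixtures via cuttings

Throughout this section, $\eta$ is a small accuracy parameter.

### 3.1 A dictionary from the samples

**Lemma 3.1.** From $O((k/\eta)\log 2k)$ samples one can compute, in polynomial time, a set $\mathcal B$ of $M=(k/\eta)^{O(1)}$ parallelepipeds with the following property. With probability at least $0.9$ there is a function
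$$f=\sum_{i=1}^K\alpha_iU_{B_i},\qquad B_i\in\mathcal B,\quad \alpha_i\ge0,\quad\sum_i\alpha_i\le1,\quad k\le K\le k\eta^{-O(1)},$$
such that each $\alpha_i$ is a multiple of $\eta/K$ and $\|f-Q\|_1\le2\,\mathrm{OPT}+O(\eta)$.

*Proof.* Take $f^*=\sum_iw_ig_i\in\mathcal G_{d,k}$ with $\mathrm{TV}(f^*,Q)\le\mathrm{OPT}+\eta$. Put $s_i=w_ig_i\min\{1,Q/f^*\}$, so that $\sum_is_i=\min\{f^*,Q\}$.

Call $i$ *visible* if $\int s_i\ge\max\{\eta w_i,\eta/k\}$. The other $s_i$ have total mass at most $2\eta$. Let $f^\circ$ be the sum of $w_ig_i$ over visible $i$. Then $f^\circ\le f^*$, and $\min\{f^\circ,Q\}$ dominates the sum of the visible $s_i$. Hence
$$\|f^\circ-Q\|_1\le2\,\mathrm{TV}(f^*,Q)+2\eta .$$

Fix a visible $i$, and use coordinates in which $g_i$ is standard. For any hyperplane, consider the points that lie within $\sqrt{4d/\eta}$ of the origin and at least $\eta/4$ from the hyperplane. They have $g_i$-mass at least $1-\eta/2$. Their $Q$-mass is therefore at least $\int s_i-\eta w_i/2\ge\eta/(2k)$.

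Split the sample into $d+1$ batches and choose one point from each in turn. With probability at least $0.9$, for every visible $i$ we find $x_0,\dots,x_d$ in this ball, each at least $\eta/4$ from the affine hull of the previous ones. The matrix with columns $x_j-x_0$ has determinant at least $(\eta/4)^d$ in absolute value. So it and its inverse have norm $\eta^{-O(1)}$.

In the affine frame defined by these points, $g_i$ has mean of norm $\eta^{-O(1)}$ and covariance eigenvalues between $\eta^{O(1)}$ and $\eta^{-O(1)}$. In particular $\int|\nabla g_i|\le\eta^{-O(1)}$. Average $g_i$ over the grid cubes of side $1/G$ in $[-G,G]^d$, and discard its mass outside. For a suitable integer $G=\eta^{-O(1)}$, this changes $g_i$ by at most $\eta$ in $L^1$.

Let $\mathcal B$ consist of these cubes, in all frames defined by $d+1$ sample points. Set $K=k(2G^2)^d$, replace each visible component by its grid approximation, and round the weights down. ∎

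Fix this first sample, and assume that $f$ exists. Put
$$h_0=\frac1M\sum_{B\in\mathcal B}U_B,\qquad\Lambda=M/\eta .$$
Note that $f\le Mh_0$.

### 3.2 Boosting

A *rule* assigns to each density $h$ a function $\varphi_h:\mathbb R^d\to[0,1]$ that vanishes wherever $h\ge\Lambda h_0$. Let $\mathcal R$ be a finite set of rules and $R$ a positive integer. Let $\widehat Q$ be the empirical distribution of a second sample.

Start with $h=h_0$. While some rule satisfies
$$(1-\eta)\,\widehat Q(\varphi_h)>h(\varphi_h)+\eta/R,$$
replace $h$ by $h\cdot(1+\eta\varphi_h)/(1+\eta\,h(\varphi_h))$.

**Lemma 3.2.** The procedure stops within $I=\lceil R\eta^{-2}\log2\Lambda\rceil$ rounds. At the end, every sum $\Phi$ of at most $R$ of the functions $\varphi_h$ satisfies
$$(1-\eta)\,\widehat Q(\Phi)\le h(\Phi)+\eta.\tag{1}$$
Moreover, fix in advance a function $\psi_h:\mathbb R^d\to[0,2]$ for each density $h$. If the second sample has size at least a suitable $O(I\eta^{-2}\log2|\mathcal R|)$, then with probability at least $0.9$ the final $h$ satisfies $|\widehat Q(\psi_h)-Q(\psi_h)|\le\eta$.

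*Proof.* Write $h=h_0H$, where $H$ is the product of the update factors. The function $H$ increases only where it is below $\Lambda$, so $H\le2\Lambda$. Each round increases $\widehat Q(\log H)$ by at least
$$\eta(1-\eta)\widehat Q(\varphi_h)-\eta\,h(\varphi_h)>\eta^2/R .$$
This bounds the number of rounds. Summing the stopping condition gives (1).

The final $h$ is determined by the sequence of rules applied. It therefore lies in a set of at most $(|\mathcal R|+1)^I$ densities that does not depend on the second sample. Hoeffding's inequality and a union bound finish the proof. ∎

### 3.3 Warm-up: proof of Theorem 1.6

Take $R=K$. For each $p=\alpha U_B$, with $B\in\mathcal B$ and $\alpha\in[0,1]$ a multiple of $\eta/K$, use the rule
$$\varphi_h=\min\{1,p/(2h)\}\,\mathbf 1\{h<\Lambda h_0\}.$$
Let $r=f/h$, with $r=0$ where $h_0=0$, and let $\psi_h=\min\{r,2\}$.

Let $\Phi$ be the sum of the rules for the $K$ terms of $f$. Then $h(\Phi)\le1/2$. Also $\Phi\ge\psi_h/2-\eta$, because $r\le\eta$ wherever $h\ge\Lambda h_0$. Lemma 3.2 gives $Q(\psi_h)\le1+O(\eta)$.

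Put $\rho=\|f-Q\|_1+\eta$. Then $\int f\psi_h\le1+O(\rho)$ and $\int f\ge1-\rho$. The function $f\psi_h-2f+h$ equals $h(1-r)^2$ where $r\le2$, and equals $h$ elsewhere. By Cauchy–Schwarz,
$$\Big(\int(h-f)_+\Big)^2\le\int h\,(1-r)_+^2\le\int(f\psi_h-2f+h)=O(\rho).$$
So $\mathrm{TV}(h,Q)=O(\sqrt\rho)$. Take $\eta$ to be a small multiple of $\varepsilon^2$.

The sample bound follows from Lemma 3.2. All functions involved are constant on the cells of the arrangement of the facet hyperplanes of $\mathcal B$. There are $M^{O(1)}$ such cells, so all integrals can be computed, and $h$ can be sampled, in polynomial time. ∎

### 3.4 Proof of Theorem 1.1

Choose a simplex $\sigma_0$ containing every member of $\mathcal B$. Consider the arrangement of all facet hyperplanes of $\mathcal B$ and $\sigma_0$. Let $\mathcal S$ be the set of simplices spanned by its vertices, so $|\mathcal S|=M^{O(1)}$.

**Cutting.** We use Clarkson's random sampling argument [10]; see also [25, Section 6.5]. The boxes of $f$ have $2dK$ facet hyperplanes, counted with multiplicity. Keep each independently with probability $\min\{1,c\log M/t\}$, for a large constant $c$. With positive probability, both of the following hold:

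- only $O(K\log M/t)$ hyperplanes are kept;
- every simplex in $\mathcal S$ whose interior meets more than $t$ of the $2dK$ hyperplanes also has its interior met by a kept one.

Triangulate the cells of the kept arrangement inside $\sigma_0$, without adding vertices. The bottom-vertex triangulation does this with
$$R=O\big((K\log M/t)^d\big)$$
simplices of $\mathcal S$. The interior of each is met by at most $t$ of the hyperplanes.

On each such simplex $\sigma$, the function $f$ is a constant plus at most $t$ of its terms. Round the mass of the constant down to a multiple of $\eta/R$. This gives $f'\le f$ with $\|f-f'\|_1\le\eta$. It is a sum of at most $R$ disjointly supported *pieces* of the form
$$p=\beta\,U_\sigma+\mathbf 1_\sigma\sum_{i\le t}\alpha_iU_{B_i}.$$
With the stated discretization there are only $(k/\eta)^{O(t)}$ possible pieces, and the learner can list them.

**Learning.** For each possible piece $p$, use the rule $\varphi_h=\mathbf 1\{h<p\}\,\mathbf 1\{h<\Lambda h_0\}$. The rules for the pieces of $f'$ sum to the indicator of $A=\{h<f'\}$, since the supports are disjoint and $f'\le\Lambda h_0$. Lemma 3.2 with $\psi_h=\mathbf 1_A$ gives $Q(A)\le h(A)+3\eta$. Therefore
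$$\int(f'-h)_+=\int_A(f'-h)\le\int(f'-Q)_++3\eta ,$$
and so
$$\mathrm{TV}(h,Q)\le\int(Q-f')_++\int(f'-h)_+\le\|f'-Q\|_1+3\eta\le2\,\mathrm{OPT}+O(\eta).$$

Take $\eta$ to be a small multiple of $\varepsilon$. The second sample has size $O(Rt\,\eta^{-4}\log^2(k/\eta))$, which is within the claimed bound, as is the first. All functions are constant on the cells of the arrangement of the facet hyperplanes of $\mathcal B$ and $\mathcal S$. Hence the running time is $(k/\varepsilon)^{O(t)}$. ∎

## 4 Hiding a mixture

### 4.1 Removing the low-degree terms

**Lemma 4.1.** For all $D\ge m\ge2$ there is a polynomial
$$\Psi(\xi)=\sum_{S\subseteq[D],\ |S|\ge m}c_{|S|}\,\xi_S,\qquad|c_s|\le m,$$
such that $\mathbf E\,\big|\Psi(\xi)-\sum_j\xi_j\big|\le m$ whenever $\xi_1,\dots,\xi_D\in[-1,1]$ are independent with mean zero.

*Proof.* By Bernstein's inequality and the Hahn–Banach theorem, there is a signed measure $\mu$ on $[-1,1]$, of total variation norm at most $m$, with $\int p\,d\mu=p'(0)$ for all polynomials $p$ of degree less than $m$. Define
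$$\Psi(\xi)=\sum_j\xi_j-\int\prod_j(1+t\xi_j)\,d\mu(t).$$
Expanding the product shows that $\Psi$ has the stated form, with $c_s=-\int t^s\,d\mu$. For each $t$, the product is nonnegative and has expectation 1. This gives the bound. ∎

### 4.2 Connection between learning and testing

We may assume that $C$ is an integer. Fix $m\ge2$ and a small constant $\delta\le1/6$, and set
$$\varepsilon=2\delta m .$$
Let $U$ be a reference distribution with $\mathrm{OPT}(U)\le\varepsilon/4$. From now on, norms are taken with respect to $U$, and $o(1)$ refers to $k\to\infty$.

For a function $Y$ with $|\delta Y|\le1/2$, let $Q[Y]$ have density $(1+\delta Y)/(1+\delta U(Y))$ with respect to $U$. If $U(Y)$ and $U(Y')$ are $o(1)$, then
$$\mathrm{TV}(Q[Y],Q[Y'])=\tfrac\delta2\|Y-Y'\|_1+o(1).\tag{2}$$

**Definition.** A target $Q$ is *null* if $\mathrm{TV}(Q,U)\le\varepsilon/2$. It is *planted* if $\mathrm{OPT}(Q)\le\varepsilon$ and $\mathrm{TV}(Q,U)\ge(2C+4)\varepsilon$.

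In both cases $\mathrm{OPT}(Q)\le\varepsilon$, so a successful $(C,\varepsilon)$-learner has error at most $(C+1)\varepsilon$. Its output satisfies
$$\mathrm{TV}(h,U)\le(C+2)\varepsilon\ \text{ if $Q$ is null},\qquad\mathrm{TV}(h,U)\ge(C+3)\varepsilon\ \text{ if $Q$ is planted}.\tag{3}$$

**Lemma 4.2.** Suppose that $\mathrm{OPT}(Q[X])\le\varepsilon/4$, that $U(X)$ and $U(Y)$ are $o(1)$, and that
$$\|X\|_1\ge(8C+19)m-o(1),\qquad\|Y-X\|_1\le m+2+o(1).$$
Then, for large $k$, every distribution at distance $o(1)$ from $Q[Y]$ is planted.

*Proof.* Use (2) and $m+2\le2m$. We get $\mathrm{OPT}(Q[Y])\le3\varepsilon/4+o(1)$ and $\mathrm{TV}(Q[Y],U)\ge(2C+17/4)\varepsilon-o(1)$. ∎

**Lemma 4.3.** Suppose that space is divided into $\mathrm{poly}(k)$ cells, with known $U$-masses and polynomial-time membership tests. Consider targets whose density with respect to $U$ is constant on each cell. A $(C,\varepsilon)$-learner with $n$ samples and time $T$ yields a test with $n$ samples and time $T\cdot\mathrm{poly}(k)$ that identifies null and planted targets with probability at least $2/3-o(1)$.

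*Proof.* Passing to the induced distributions on cells does not increase $\mathrm{TV}(h,Q)$ and does not change $\mathrm{TV}(Q,U)$. So (3) holds for the induced distributions. Their distance can be estimated within $\varepsilon/3$ from $\mathrm{poly}(k)$ draws from $h$. ∎

**Lemma 4.4.** Let $Y$ be random, with $Q[Y]$ planted with probability at least $0.9$. Suppose that every bounded $\varphi$ with $U(\varphi)=0$ satisfies
$$\Pr_Y\big[\,|U(\varphi Y)|>\|\varphi\|_2/\sqrt n\,\big]\le\frac1{10q}.$$
Then no $(C,\varepsilon)$-learner makes at most $q$ queries to $\mathrm{VSTAT}(n)$.

*Proof.* Let $\varphi$ be a query, and put $\bar\varphi=\varphi-U(\varphi)$ and $p=Q[Y](\varphi)$. Then
$$|p-U(\varphi)|=\frac{\delta\,|U(\bar\varphi Y)|}{1+\delta U(Y)}\le\tfrac13|U(\bar\varphi Y)|.$$
The density of $Q[Y]$ with respect to $U$ is at least $1/3$, so $p(1-p)\ge\|\bar\varphi\|_2^2/9$. Hence $U(\varphi)$ is a valid answer for $Q[Y]$ whenever $|U(\bar\varphi Y)|\le\|\bar\varphi\|_2/\sqrt n$.

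Run the learner, answering every query with $U(\varphi)$. These answers are valid for $U$, so with probability at least $2/3$ the output satisfies $\mathrm{TV}(h,U)\le(C+2)\varepsilon$. The run is independent of $Y$. Given the run, with probability at least $0.8$ the target $Q[Y]$ is planted and all the answers are valid for it. By (3), the learner fails on some target with probability at least $0.8\cdot2/3>1/3$. ∎

### 4.3 Warm-up: proof of Theorem 1.5

Take $D=d$, $m=\lfloor\sqrt{d/3}/(8C+19)\rfloor$ and $\delta=1/(2m2^D)$. Let $U$ be uniform on $[0,2w)^d$, and identify the $2w$ unit intervals of each axis with the literals on $w$ variables.

For a secret assignment, let $\xi_j(x)$ be the truth value of the literal $\lfloor x_j\rfloor$. Under $U$, the $\xi_j$ are independent uniform signs. Put $X=\sum_j\xi_j$ and $Y=\Psi(\xi)$.

Since $1+\delta X=\sum_j(1/d+\delta\xi_j)$, the distribution $Q[X]$ is a mixture of uniform distributions on $2wd$ boxes. By Lemma 2.1, we can choose $w=\Theta(k)$ so that $Q[X]$ and $U$ are within $\varepsilon/4$ of $\mathcal A_{d,k}$. Lemma 4.1 and Hölder's inequality verify the remaining hypotheses of Lemma 4.2.

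The distribution $\pi(\xi)=2^{-d}(1+\delta\Psi(\xi))$ is $(m-1)$-wise uniform. Map each clause to a uniform point in the corresponding unit cube. Planted clauses then give samples from $Q[Y]$, and uniformly random clauses give samples from $U$. In both cases the samples are conditioned on the variables being distinct, an event of probability $1-o(1)$. So the first target is planted and the second is null.

By Lemma 4.3, a polynomial-time learner with $n$ samples distinguishes the two with $n$ clauses. Hypothesis 2 therefore excludes $n\le w^{m/2-\gamma}$. ∎

## 5 The lower bounds in fixed dimension

### 5.1 The construction

Given $m\ge d$, set $D=3(8C+19)^2m^2$. Let $U$ be uniform on $[0,w)^d$. For $j\in[D]$, let $\theta_j=(1,j,\dots,j^{d-1})$. For $a\in\mathbb Z$, define the *slab*
$$(j,a)=\{x:\ a\le\langle\theta_j,x\rangle<a+1\}.$$
There are $\Theta(w)$ slabs meeting the cube, each of $U$-mass at most $1/w$. Any $d$ of the $\theta_j$ have a nonzero integer determinant. Hence we have the following property, for some integer constant $\Delta$.

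> **(P)** Any $d$ slabs with distinct directions intersect in a set of volume at most 1 and $\ell_\infty$-diameter at most $\Delta$.

Give each slab an independent uniform sign $v_{j,a}$. Let $\xi_j(x)$ be the sign of the slab of direction $j$ containing $x$, and put $X=\sum_j\xi_j$. For $\delta\le1/(2D)$,
$$1+\delta X=\sum_{j,a}(1/D+\delta v_{j,a})\,\mathbf 1_{(j,a)}$$
has nonnegative coefficients. The part of a slab inside the cube splits into $O(1)$ simplices. So, once $\delta$ is fixed, Lemma 2.1 lets us choose $w=\Theta(k)$ such that $U$ and every $Q[X]$ are within $\varepsilon/4$ of $\mathcal G_{d,k}$.

For each fixed $x$, the signs $\xi_1(x),\dots,\xi_D(x)$ are independent and uniform. Changing one $v_{j,a}$ changes the $U$-average of a bounded function of $(x,\xi(x))$ by $O(1/w)$. By the bounded differences inequality, each such average is within $o(1)$ of its expectation with probability $1-o(1)$. In particular, with probability $1-o(1)$,
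$$U(X)=o(1),\quad U(\Psi(\xi))=o(1),\quad\|X\|_1\ge(8C+19)m-o(1),\quad\|\Psi(\xi)-X\|_1\le m+o(1).\tag{4}$$

### 5.2 The lower bound for statistical queries

*Proof of Theorem 1.2.* Take $m=d$, $\delta=1/(2m2^D)$ and $Y=\Psi(\xi)$. By (4) and Lemma 4.2, $Q[Y]$ is planted with probability $1-o(1)$.

Fix $\varphi$ and a set $S$ with $|S|\ge d$. Choose $S_0\subseteq S$ of size $d$, and condition on the signs of all slabs with directions outside $S_0$. For $a\in\mathbb Z^{S_0}$, let $E_a$ be the intersection of the slabs $(j,a_j)$. Then
$$U(\varphi\,\xi_S)=\sum_a\beta_a\prod_{j\in S_0}v_{j,a_j},\qquad\beta_a=U\big(\varphi\,\xi_{S\setminus S_0}\mathbf 1_{E_a}\big).$$
The sets $E_a$ are disjoint, and by (P) each has mass at most $w^{-d}$. Cauchy–Schwarz gives $\sum_a\beta_a^2\le w^{-d}\|\varphi\|_2^2$.

Apply hypercontractivity, remove the conditioning, and sum over $S$. For $p\ge2$ we obtain
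$$\big(\mathbf E_v|U(\varphi Y)|^p\big)^{1/p}\le m2^D\,(p/w)^{d/2}\,\|\varphi\|_2 .$$
Take $p=\log(10q)$. By Markov's inequality, $|U(\varphi Y)|$ exceeds $e$ times this bound with probability at most $1/(10q)$. If $n(\log q)^d<ck^d$ for a small enough $c$, then $e$ times the bound is at most $\|\varphi\|_2/\sqrt n$. Lemma 4.4 then rules out the learner. ∎

### 5.3 The lower bound for general algorithms

The targets of Section 5.2 have a weakness that statistical queries cannot exploit. Two nearby samples share almost all their slabs, so together they leak a parity of very few signs. We remove this leak by adding rare, large perturbations that mask all local correlations.

**Lemma 5.1.** For all $J,B$ and $s\ge2$ there is an $A$ with the following property. For each $y\in[-B,B]^J$ there is a distribution $\nu_y$ on $[-A,A]^J$ such that, for $Y\sim\nu_y$:

1. $\mathbf EY=y$ and $\mathbf E\|Y-y\|_\infty\le1$;
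2. the moments $\mathbf EY^\alpha$ with $2\le|\alpha|\le s$ do not depend on $y$.

*Proof.* Let $\Gamma\subset[-1,1]^J$ be the product grid with $s+1$ equally spaced points on each axis, symmetric about zero. The monomials of degree at most $s$ are linearly independent on $\Gamma$. So any prescribed moments up to order $s$ are attained by signed weights on $\Gamma$ that depend linearly on those moments.

Put $\eta=A^{-3/2}$. Choose weights $\lambda_g$ with
$$\sum_{g\in\Gamma}\lambda_gg^\alpha=\begin{cases}0,&\alpha=0,\\ \eta\,y^\alpha/A,&|\alpha|=1,\\-(1-\eta)\,y^\alpha/A^{|\alpha|},&2\le|\alpha|\le s.\end{cases}$$
Then $\lambda_g=O(A^{-2})$. Let $\nu_y$ put mass $1-\eta$ at $y$ and mass $\eta/|\Gamma|+\lambda_g$ at each point $Ag$. For large $A$, this is a probability distribution. Its mean is $y$, and its moment of order $\alpha$, for $2\le|\alpha|\le s$, is $\eta|\Gamma|^{-1}\sum_g(Ag)^\alpha$. Finally, $\mathbf E\|Y-y\|_\infty\le\eta(A+B)\le1$. ∎

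*Proof of Theorem 1.3.* We may assume $\gamma<1$. Take $m=\lceil4d^3/\gamma\rceil$, $s=\lceil d/\gamma\rceil$ and $L=2d\Delta D$. We choose $w$ to be a multiple of $L$.

**The targets.** Divide $[0,w)^d$ into *patches*, which are cubes of side $L$. The *core* of a patch is the concentric cube of side $L-2\Delta$. A *cell* is the intersection of a unit lattice cube with one slab of each direction. Each patch contains at most a constant number $J$ of cells.

Let $y=\Psi(\xi)$ on the cores and $y=0$ elsewhere. On each patch, regard $y$ as a vector indexed by cells, and replace it by an independent draw from $\nu_y$, using Lemma 5.1 with $B=m2^D$. Call the resulting function $Y$. Let $Y_0$ be obtained in the same way from the zero function. Choose $\delta$ small in terms of all the constants fixed so far.

The cores miss at most a $1/D$ fraction of the cube, and $|X|\le D$. Arguing as for (4), and using the law of large numbers over patches, with probability $1-o(1)$ we have
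$$\|Y-X\|_1\le m+2+o(1),\qquad\|Y_0\|_1\le1+o(1),\qquad U(Y),\,U(Y_0)=o(1).$$
So $Q[Y]$ is planted and $Q[Y_0]$ is null. Both are constant on cells. By Lemma 4.3, the learner distinguishes them with advantage $1/3-o(1)$.

**Simulating samples.** Draw $N=8n$ independent uniform *candidates*. Give a candidate $x$ the mark $b\in\{\pm1\}$ with mean $\delta Y(x)$. The candidates marked $+1$ are i.i.d. from $Q[Y]$, and with probability $1-o(1)$ there are at least $n$ of them.

Since $\ell\ge1$, we have $n\le k^{d-\gamma}$. The probability that some patch contains more than $s$ candidates is at most $w^d(NL^d/w^d)^{s+1}=o(1)$. Assume that this does not happen.

Consider a patch with candidates $x_1,\dots,x_r$. Given $v$, and averaging over the draw from $\nu_y$, their marks have law
$$\Pr[b]=2^{-r}\Big(1+\delta\sum_ib_i\,y(x_i)+\sum_{|I|\ge2}\delta^{|I|}\mu_I\,b_I\Big).\tag{5}$$
By Lemma 5.1, the numbers $\mu_I=\mathbf E\prod_{i\in I}Y(x_i)$ are known and do not depend on $v$. Given $v$ and the candidates, different patches are independent.

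We simulate (5) using at most one noisy XOR label. The columns of the matrix are the slabs. Choose $i\in[r]$ uniformly, and choose $S$ uniformly among the $W$ subsets of $[D]$ with $|S|\ge m$. If $x_i$ lies in the core, create a row consisting of the slabs through $x_i$ with directions in $S$, and let $z$ be its label. Otherwise let $z=0$. Draw the marks with probabilities
$$2^{-r}\Big(1+2rW\delta\,c_{|S|}\,z\,b_i+\sum_{|I|\ge2}\delta^{|I|}\mu_I\,b_I\Big).$$
These are nonnegative for small $\delta$, and they sum to 1.

A noisy XOR label has mean $\xi_S(x_i)/2$, so averaging over $i$, $S$ and $z$ gives exactly (5). A uniform label gives (5) with $y=0$, which is the law for $Y_0$. Thus we can distinguish the two kinds of labels for this random matrix, with advantage $1/3-o(1)$, in time $T\cdot\mathrm{poly}(k)$.

**The dual distance.** Suppose that some $r\le\ell$ rows sum to zero. Each row has its own candidate, and these candidates lie in the cores of different patches. By (P), two rows share at most $d-1$ slabs.

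Every slab of one of the $r$ rows must occur in another of them. So each row has at least $m/(d-1)$ distinct *partner* rows, with which it shares slabs of distinct directions.

In a sequence of candidates, call a term *pinned* if it lies in $d$ slabs of distinct directions, each containing an earlier term. Order the $r$ candidates at random. A candidate is pinned if at least $d$ of its partners precede it. It is therefore unpinned with probability at most $\beta:=d^2/m$. By Markov's inequality, at least $r!/2$ of the orderings have at most $2\beta r$ unpinned terms.

We now count such sequences. Given the earlier terms, (P) shows that the next candidate is pinned with probability at most $(Dr/w)^d$. This is less than 1, because $n\ge k$ implies $r\le k^{1-\gamma}$. The probability that some $r$ rows sum to zero is therefore at most
$$\frac2{r!}\,N^r\,2^r\Big(\frac{Dr}w\Big)^{d(1-2\beta)r}\le2\Big(2eD^d\,N\,r^{d-1}\,w^{2\beta d-d}\Big)^r .$$
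For $r\le\ell$ we have $Nr^{d-1}\le8k^{d-\gamma}$. Also $2\beta d\le\gamma/2$. So the quantity in the last parentheses is $O(k^{-\gamma/2})$, and the sum over $1\le r\le\ell$ is $o(1)$.

The dual distance thus exceeds $\ell$ with probability $1-o(1)$. By averaging, some fixed choice of the candidates and rows has both this property and advantage at least $1/4$. ∎

## 6 The lower bound in high dimension

We now replace the secret sign of each slab by a secret matrix or vector.

*Proof of Theorem 1.4.* Choose an integer $m>4/\gamma^2$, then a large constant $D$, then a small constant $\delta$. Put $R=D^{1/4}$ and $b=\lfloor(d-D)/(2D)\rfloor$.

**The targets.** Under $U$, the first $D$ coordinates $x$ are uniform on $[0,w)^D$, and the others are independent standard normals. Among the latter, select disjoint blocks $(z_j,z_j')\in\mathbb R^b\times\mathbb R^b$ for $j\in[D]$.

For each $j$ and each $a\in\{0,\dots,w-1\}$, choose a unit vector $V_{j,a}\in\mathbb R^p$. In the general case, take $p=b^2$ and regard it as a matrix. In the axis-aligned case, take $p=b$. Define, respectively,
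$$\zeta_j=z_j^{\mathsf T}V_{j,\lfloor x_j\rfloor}\,z_j'\qquad\text{or}\qquad\zeta_j=\langle V_{j,\lfloor x_j\rfloor},z_j\rangle .$$
Under $U$, the $\zeta_j$ are independent and symmetric, with variance 1 and fourth moment at most 9. Also $\mathbf Ee^{\lambda\zeta_j}\le(1-\lambda^2)^{-1/2}$ for $|\lambda|<1$.

Let $\xi_j$ be $\zeta_j/R$ clipped to $[-1,1]$. Put $Y=\Psi(\xi)$ and $X=\sum_j\zeta_j/R$. The clipping errors are independent and centered, with variance at most $9/R^4$. Their sum therefore has $L^2$ norm at most 3. Lemma 4.1 and Hölder's inequality give
$$U(Y)=0,\qquad\|Y-X\|_1\le m+3,\qquad\|X\|_1\ge D^{1/4}/3 .$$

For each $(j,a)$, condition $U$ on $\lfloor x_j\rfloor=a$ and tilt it by $\exp(D\delta\zeta_j/R)$. The result is the product of a uniform distribution on a box in $\mathbb R^D$ and a nonsingular Gaussian. In the axis-aligned case, that Gaussian has identity covariance.

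Let $f$ be the uniform mixture of these $Dw$ distributions. Its density with respect to $U$ is within $O(D^2\delta^2)$ of $1+\delta X$ in $L^1$. Since $m\ge5$, for small $\delta$ we get
$$\mathrm{TV}(f,Q[Y])\le\tfrac\delta2(m+3)+O(D^2\delta^2)\le\varepsilon/2 .$$
Apply Lemma 2.1 in dimension $D$. We can choose $w=\Theta(k)$, with constants independent of $d$, so that $f$ and $U$ are within $\varepsilon/4$ of the class. Also
$$\mathrm{TV}(Q[Y],U)\ge\tfrac\delta2\big(D^{1/4}/3-m-3\big),$$
which is at least $(2C+4)\varepsilon$ for large $D$. So every $Q[Y]$ is planted.

**A nearly orthogonal family.** Let $P=wp$. This is $\Theta(kd^2)$ in the general case and $\Theta(kd)$ in the axis-aligned case. For two choices $V$ and $V'$, put $\rho_j=U(\xi_j\xi_j')$. Independence across $j$ gives
$$U(YY')=\sum_{|S|\ge m}c_{|S|}^2\prod_{j\in S}\rho_j .$$

Fix $V$, and choose the vectors $V'_{j,a}$ independently and uniformly. Then $\rho_j$ is an average of $w$ independent terms, each an odd $1$-Lipschitz function of one unit vector. By concentration on the sphere,
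$$\Pr\big[\,|\rho_j|>P^{-\gamma/4}\,\big]\le2\exp(-\Omega(P^{1-\gamma/2})).$$
A union bound yields $M=\exp(\Omega(P^{1-\gamma/2}))$ choices such that every pair has $|\rho_j|\le P^{-\gamma/4}$ for all $j$.

Put $\beta=m^22^D$. Each of these choices has $\|Y\|_2^2\le\beta$. Since $n=O(P^{1/\gamma})$ and $m>4/\gamma^2$, for large $P$ every pair satisfies
$$|U(YY')|\le\beta P^{-\gamma m/4}\le\frac1{2n}.$$

**Counting queries.** We finish with the usual correlation argument [17]. Suppose that $\|\varphi\|_2=1$ and that $s\ge1$ of the choices have $|U(\varphi Y)|>n^{-1/2}$. Adding these functions with suitable signs gives
$$\frac{s^2}n<\Big\|\sum\pm Y\Big\|_2^2\le s\beta+\frac{s^2}{2n},$$
so $s<2n\beta$. Apply Lemma 4.4 with $Y$ uniform among the $M$ choices. The learner needs more than $M/(20n\beta)$ queries, which exceeds the claimed bound when $K_0$ is large. ∎

## 7 Discussion and open problems

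Methods based on piecewise approximation pay a number of samples exponential in $d$, and compression avoids this cost [4]. Our results indicate that, for robust learning with a constant factor, the cost can only be moved into the running time. Several questions remain.

**The best error with few samples.** In Theorem 1.2 one can take $\varepsilon=\exp(-O(C^2))$ for fixed $d$. The construction therefore forces a loss of only about $\sqrt{\log(1/\mathrm{OPT})}$ in the approximation factor. Theorem 1.6 attains error $O(\sqrt{\mathrm{OPT}})$. What is the best error achievable in polynomial time with a number of samples nearly linear in $k$?

**Hardness in the plane from random instances.** The matrices in Theorem 1.3 are random but have geometric structure. Can the exponent $d$, or any gap for $d=2$, be derived from Hypothesis 2?

**Axis-aligned mixtures.** Under Hypothesis 2, the exponent of $k$ for polynomial-time robust learning of $\mathcal A_{d,k}$ lies between $\Omega(\sqrt d/C)$ and $d$. Its value is open. Our lower bounds use contamination in an essential way, so they do not exclude time $\mathrm{poly}(k,d,1/\varepsilon)$ when the target is exactly an axis-aligned mixture.

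**The dependence on accuracy.** Can an exact mixture of $k$ Gaussians in the plane be learned in polynomial time from $\widetilde O(k/\varepsilon^2)$ samples?
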